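# Restart FISTA without Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restart scheme for FISTA of Alamo, Krupa and Limon has three ingredients: an exit condition that compares the decrease of the objective in the two halves of a run, a minimum run length inherited from the previous run, and a step that doubles this length. We ask what the exit condition achieves alone. We prove that it suffices if every run lasts at least three iterations, and that two are not enough. The resulting scheme passes only the current point from one run to the next. It keeps the $O(1/N^2)$ rate on every convex problem and has optimal order under quadratic and Hölderian growth. For every growth profile it matches, up to an absolute constant, the guarantee of restarting with a known optimal value. We also show that non-decreasing run lengths cannot provide this guarantee, and that FISTA never gives back more than a quarter of the decrease it has achieved.

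**Keywords:** FISTA, adaptive restart, exit condition, quadratic functional growth, Moreau envelope.

## I. Introduction

FISTA [2] minimizes a composite convex function with an error of order $1/N^2$ after $N$ iterations. If the objective grows quadratically with parameter $\mu$, suitable restarts reduce the cost of accuracy $\epsilon$ to $O(\mu^{-1/2}\ln(1/\epsilon))$. The restart times are easy to choose when $\mu$ or the optimal value is known [3].

The simplest adaptive rules look only at the current run. Examples are the function and gradient schemes of [4] and the speed scheme of [5]. They come with no accelerated guarantee in general. The gradient scheme keeps the $O(1/N^2)$ rate in dimension one [6], but there are strongly convex problems on which it never restarts [7].

The restart schemes with an accelerated guarantee for unknown $\mu$ carry information between runs. In [1], Alamo, Krupa and Limon combine a midpoint test on the objective values with a minimum run length, which is doubled when progress is poor. Their complexity proof rests on this doubling. The schemes of [8], [9], [10] and [11, Section 3] also maintain a run length, or an equivalent threshold, that can only grow. Other growth conditions have been handled by a grid search [12] or by several copies of the method [13], at a logarithmic cost that [14] removes in the sublinear regimes. Optimal parameter-free methods of another kind, based on certificates for a trial growth parameter, appear in [15].

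In this paper we ask whether the test of [1] needs the machinery around it. It does not. Restarting at *any* iterations $k\ge3$ at which the test holds preserves the $O(1/N^2)$ rate. Restarting at the first such iteration adapts to every growth profile. To our knowledge, no such guarantee has been published for a rule that reads only the objective values of the current run. The gain is in structure and scope: our constants are large, and we do not improve the leading constants of [1] or [9].

Sections II and III describe the problem and the schemes. Section IV studies a single run, and Section V contains the main results. Section VI shows which hypotheses are sharp and why memory can be harmful. Section VII concludes. The proofs are in the Appendix.

*Notation.* We write $\operatorname{dist}(x,\Omega)$ for the distance from $x$ to $\Omega$, and $a_k\sim b_k$ if $a_k/b_k\to1$. A vector $\zeta$ is an $\varepsilon$-subgradient of $f$ at $x$ if $f(z)\ge f(x)+\langle\zeta,z-x\rangle-\varepsilon$ for all $z$. The $0$-subgradients form the set $\partial f(x)$.

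## II. Problem Formulation

As in [1], we consider
$$f^*=\min_{x\in\mathcal X}f(x),\qquad f=\Psi+h .$$

**Assumption 1.**

(i) $h$ is convex and differentiable on a finite-dimensional space, and for some $R\succ0$ and all $x,y$,
$$h(x)\le h(y)+\langle\nabla h(y),x-y\rangle+\tfrac12(x-y)^\top R(x-y).$$

(ii) $\Psi$ is a closed convex function with values in $(-\infty,\infty]$, and $\mathcal X$ is a closed convex set.

(iii) $f^*$ is finite and the set $\Omega$ of minimizers is not empty.

After the change of variables $x\mapsto R^{1/2}x$ we may take $R=I$, and we do so throughout. We set $f=\infty$ outside $\mathcal X$ and write $\delta(x)=f(x)-f^*$.

**Definition 1.** The composite gradient step and the composite gradient mapping at $y$ are
$$y^+=\arg\min_{x\in\mathcal X}\ \Psi(x)+\langle\nabla h(y),x-y\rangle+\tfrac12\|x-y\|^2,\qquad g(y)=y-y^+ .$$

**Definition 2.** The growth profile of $f$ is
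$$\varrho(\delta)=\sup\{\operatorname{dist}(x,\Omega):f(x)-f^*\le\delta\}.$$

The next assumption gives $\varrho(\delta)\le\sqrt{2\delta/\mu}$. It is in force only where stated.

**Assumption 2** (Quadratic functional growth). There is $\mu>0$ such that $\delta(x)\ge\frac\mu2\operatorname{dist}(x,\Omega)^2$ for all $x$.

## III. Restart Schemes with and without Memory

Let $t_0=\beta_0=0$ and, for $k\ge1$,
$$t_k=\tfrac12\Big(1+\sqrt{1+4t_{k-1}^2}\Big),\qquad \beta_k=\frac{t_k-1}{t_{k+1}} .$$
The two algorithms below are those of [1], with the index of $t_k$ shifted by one.

> **Algorithm 1:** FISTA$(z,k_{min},E_c)$
> 1. Set $y_0=x_0=z^+$.
> 2. For $k=1,2,\dots$, set $x_k=y_{k-1}^+$ and $y_k=x_k+\beta_k(x_k-x_{k-1})$, until $k\ge k_{min}$ and $E_c$ holds.
> 3. Return $r=x_k$ and $n=k$.

> **Algorithm 2:** Restart FISTA$(r_0,k_{min},E_c)$
>
> For $j=1,2,\dots$, set $[r_j,n_j]=\text{FISTA}(r_{j-1},k_{min},E_c)$.

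We assume $f(r_0)<\infty$. A call to Algorithm 1 is a *run*, and $n$ is its *length*. Iterations are counted by adding lengths. In practice Algorithm 2 is stopped when $\|g(r_j)\|\le\epsilon$.

Given a tolerance $\theta>0$, we study the exit condition
$$E_c^\theta:\qquad f(x_m)-f(x_k)\le\theta\,\big(f(x_0)-f(x_m)\big),\qquad m=\lfloor k/2\rfloor+1. \tag{1}$$
The condition $E_c^l$ of [1] is $E_c^{1/e}$ together with $f(x_k)\le f(x_0)$. The latter inequality always holds (see [10, Proposition 1], or Property 2 below), so $E_c^l=E_c^{1/e}$.

The scheme LCR-FISTA of [1] differs from Algorithm 2 in that it updates $k_{min}$. After a run, $k_{min}$ is doubled if the decrease of $f$ exceeded $1/e$ times the previous decrease, and otherwise it is set to the length of that run.

## IV. One Run of FISTA as One Long Step

The usual $1/k^2$ bound cannot justify a fixed $k_{min}$. A method could obey that bound, make its early progress at once and then stand still, which would trigger (1) in every run. We therefore need finer information about FISTA.

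Define $\tau_n=t_n^{-2}\sum_{k=1}^nt_k^2$ and
$$\ell_n=\tfrac12(t_n^2+\tau_n),\qquad \ell_n'=\tfrac12(t_n^2-\tau_n).$$
The number $\ell_n\sim n^2/8$ is the distance covered in $n$ iterations on a linear function of unit slope, an instance used in the worst-case analysis of [16]. The next result says that a run behaves like one proximal step of length $\ell_n$.

**Property 1.** *Under Assumption 1, there are vectors $\xi_k\in\partial f(x_k)$ for $k\ge1$, and $\varepsilon_n$-subgradients $\zeta_n$ of $f$ at $x_n$ for $n\ge2$, such that for all $n\ge1$ and $x\in\operatorname{dom}f$,*
$$\ell_n\big(f(x_n)-f(x)\big)+\tfrac12\|x_n-x\|^2+Q_n\le\tfrac12\|x_0-x\|^2, \tag{2}$$
*where*
$$Q_n=\ell_n'\varepsilon_n+\tfrac12\ell_n'^2\|\zeta_n\|^2+\tfrac12\sum_{k=1}^nt_k^2\|\xi_k\|^2 .$$
*For $n=1$ we have $\ell'_1=0$, and the first two terms of $Q_1$ are absent.*

*Proof.* See Appendix B.

A first consequence is a sharp bound on the oscillations of FISTA.

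**Property 2.** *Under Assumption 1, for all $n\ge k\ge0$,*
$$f(x_0)-f(x_n)\ge\tfrac34\big(f(x_0)-f(x_k)\big).$$
*The factor $3/4$ cannot be increased, even in dimension one.*

*Proof.* See Appendix C.

## V. Optimal Convergence without Memory

Our main result allows the restart times to be chosen in any way, provided that (1) holds at each of them.

**Property 3.** *Suppose that Assumption 1 holds. Let $r_0,\dots,r_J$ be linked by consecutive runs of lengths $n_1,\dots,n_J$, each of which satisfies $E_c^\theta$ at its last iteration. Assume one of the following.*

*(i) $\theta<7/15$, and $n_j\ge3$ for all $j$.*

*(ii) $\theta<3$, and $k_\theta\le n_1\le\dots\le n_J$, where $k_\theta$ is a suitable integer depending only on $\theta$.*

*Then, with a constant $C_\theta$ that depends only on $\theta$,*
$$f(r_J)-f^*\le\frac{C_\theta\operatorname{dist}(r_0^+,\Omega)^2}{(n_1+\dots+n_J)^2}\le\frac{C_\theta\operatorname{dist}(r_0,\Omega)^2}{(n_1+\dots+n_J)^2}.$$

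*Proof.* See Appendices D to F.

Since $1/e<7/15$, case (i) covers $E_c^l$. In particular, any heuristic rule, such as those of [4], keeps the $O(1/N^2)$ rate if it may restart only when $k\ge3$ and $E_c^l$ holds.

The difficulty in case (i) is that a long run can end on a steep part of the graph and cause many short runs. The proof measures the decrease available from the current point at every step length. A run that satisfies (1) may raise this quantity at small step lengths, but it lowers it at large ones. In a logarithmic integral over all step lengths, the net gain is proportional to the length of the run.

We now restart as soon as the test allows it.

**Property 4.** *Suppose that Assumption 1 holds, and apply Algorithm 2 with $E_c=E_c^l$ and $k_{min}=3$. There is an absolute constant $C$ such that:*

*(i) For every $N\ge1$, the error after $N$ iterations is at most $C\operatorname{dist}(r_0,\Omega)^2/N^2$.*

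*(ii) Let $\delta_i=4^{-i}\delta(r_0)$. The error falls to $\epsilon$, and stays at or below it, after at most*
$$C\sum_{i\ge0:\ \delta_i>\epsilon}\left(1+\frac{\varrho(\delta_i)}{\sqrt{\delta_i}}\right) \tag{3}$$
*iterations.*

*(iii) Under Assumption 2, a point with $\|g(r_j)\|\le\epsilon$ is reached after at most*
$$C\left(1+\frac1{\sqrt\mu}\right)\left\lceil\ln\left(1+\frac{2(f(r_0)-f^*)}{\epsilon^2}\right)\right\rceil$$
*iterations.*

*Proof.* See Appendix G.

Up to the constant, (3) is what the $1/k^2$ bound guarantees when $f^*$ is known and FISTA is restarted each time the error falls by a fixed factor. If $\delta(x)\ge\mu\operatorname{dist}(x,\Omega)^p$ on the initial level set for a fixed $p>2$, then (3) is
$$O\big(\mu^{-1/p}\epsilon^{1/p-1/2}+\ln(1+\delta(r_0)/\epsilon)\big).$$
The leading term is the optimal one for this class [17].

## VI. Sharpness and the Cost of Memory

**Property 5.**

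*(i) Let $k_{min}\le2$ or $\theta\ge3$. Take $f(x)=x$, $\mathcal X=[0,L]$ and $r_0=L$, so that Assumption 2 holds with $\mu=2/L$. For large $L$, Algorithm 2 with $E_c^\theta$ spends at least $c/\mu$ iterations, in runs of equal length, before the error is halved. Here $c>0$ depends only on $k_{min}$.*

*(ii) For almost every $\alpha\in(0,\frac12)$ there is an integer $n_\alpha$ with the following property. Given $L\ge1$, apply any sequence of runs to*
$$f(x)=x^{(1)}+\tfrac\alpha2\big(x^{(2)}\big)^2,\qquad\mathcal X=[0,L]\times\mathbb R,\qquad r_0=(L,1). \tag{4}$$
*If all runs are shorter than $n_\alpha$, the error after $N$ iterations is at least $L-n_\alpha N$. If only finitely many runs are shorter than $n_\alpha$, it is at least $c\,e^{-8\alpha N}$, with $c>0$ independent of $N$.*

*Proof.* See Appendix H.

By claim (i), the minimum length $3$ in Property 4 and the bound $\theta<3$ in Property 3(ii) are both sharp.

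On problem (4) we have $\varrho(\delta)\le\delta+\sqrt{2\delta/\alpha}$. For $\epsilon\le L/2$, the scheme without memory therefore needs
$$O\big(\sqrt L+\alpha^{-1/2}\ln(L/\epsilon)\big)$$
iterations. A non-decreasing sequence of run lengths falls in one of the two cases of claim (ii). It either needs order $L/n_\alpha$ iterations to halve the error, or needs order $\alpha^{-1}\ln(1/\epsilon)$ iterations as $\epsilon\to0$.

Now take $\alpha$ small and then $L$ large. It follows that no scheme whose run lengths are non-decreasing and independent of $\epsilon$ satisfies (3) on all problems, whatever the constant.

## VII. Conclusions

The exit condition of [1], with a minimum of three iterations per run, yields the optimal order of convergence by itself. The doubling step and the inherited run length can both be removed, and the scheme then adapts to growth profiles that defeat non-decreasing run lengths. With non-decreasing lengths, the test preserves the $O(1/N^2)$ rate exactly for $\theta<3$.

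We leave open the best constant in Property 4, and the behaviour of the scheme without memory for $7/15\le\theta<3$.

## Appendix

Within a run we write
$$\Delta_k=f(x_0)-f(x_k),\quad d_k=\|x_k-x_0\|,\quad v_k=x_k-x_{k-1},\quad\kappa_k=\tfrac12\|v_k\|^2,$$
with $v_0=0$. At iteration $n$, condition (1) reads $\Delta_n\le(1+\theta)\Delta_m$.

### A. The sequences $\{t_k\}$ and $\{\ell_n\}$

From $t_k^2-t_k=t_{k-1}^2$ we obtain $\sum_{k\le n}t_k=t_n^2$ and $\sum_{k\le n}(2t_k^3-t_k^2)=t_n^4$. The increments
$$t_{k+1}-t_k=\tfrac12+\sqrt{t_k^2+\tfrac14}-t_k$$
decrease to $1/2$. Hence $t_k\ge k/2$, $t_k\sim k/2$ and $t_{2k}\le2t_k$. For $k\ge1$, the quantity $1-\beta_k=(1+t_{k+1}-t_k)/t_{k+1}$ decreases, and $1-\beta_k\sim3/k$.

Fix $n$ and define the nonnegative weights
$$w_k'=\frac{t_k^2(t_k-1)}{t_n^2},\qquad w_k=t_k-w_k',\qquad1\le k\le n.$$
The two sums above give $\sum w_k=\ell_n$ and $\sum w'_k=\ell'_n$. For $k<n$ we have $w_k'=\beta_kw_{k+1}'$ and $w_k=1+\beta_kw_{k+1}$, while $w_n=1$. So every sequence with $c_0=0$ satisfies
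$$\sum_{k=1}^nw_k(c_k-\beta_{k-1}c_{k-1})=\sum_{k=1}^nc_k,\qquad\sum_{k=1}^nw'_k(c_k-\beta_{k-1}c_{k-1})=(t_n-1)c_n. \tag{5}$$

**Property 6.**

*(i) $\ell_n^2=\ell_n'^2+\sum_{k\le n}t_k^2$, and $n^2/8\le t_n^2/2\le\ell_n\le t_{n+1}^2/2$. Moreover $\ell_n\sim\ell_n'\sim n^2/8$, and $\ell_n\le\frac92\ell_n'$ for $n\ge2$.*

*(ii) Let $s_0=0$ and $s_k=1+\beta_{k-1}s_{k-1}$. Then $s_k$ is non-decreasing, $s_k\le k$, $s_k\sim k/4$, and $\ell_n=s_1+\dots+s_n$.*

*(iii) For $n\ge3$ and $m=\lfloor n/2\rfloor+1$, we have $1.47\le\ell_n/\ell_m\le4$. The ratio tends to $4$ as $n\to\infty$.*

*Proof.* Claim (i) follows from the definitions, from $0<\tau_n\le t_n$, and from $t_2>1.61$.

In claim (ii), monotonicity and $s_k\le k$ follow by induction. Taking $c_k=s_k$ in (5) gives $\ell_n=\sum s_k$ and $\ell'_n=(t_n-1)s_n$.

For claim (iii), $n+1\le2m$ gives $\ell_n\le t_{2m}^2/2\le2t_m^2\le4\ell_m$. By (ii), $\ell_n/\ell_m\ge n/m$, which is at least $3/2$ unless $n=4$. Finally, $\ell_3=3.281\ldots$ and $\ell_4=4.838\ldots$, so $\ell_4/\ell_3>1.47$. The limit follows from (i). ∎

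### B. Proof of Property 1

We begin with a refinement of the usual one-step inequality, of the kind used in [19]. Given $y$, let $g=g(y)$ and $\xi=g-\nabla h(y)+\nabla h(y^+)$. The optimality condition for $y^+$ shows that $\xi\in\partial f(y^+)$. For $x\in\operatorname{dom}f$ we have
$$\begin{aligned}
\Psi(x)&\ge\Psi(y^+)+\langle g-\nabla h(y),x-y^+\rangle,\\
h(x)&\ge h(y)+\langle\nabla h(y),x-y\rangle,\\
h(y)&\ge h(y^+)+\langle\nabla h(y^+),y-y^+\rangle+\tfrac12\|\nabla h(y)-\nabla h(y^+)\|^2 .
\end{aligned}$$
The last inequality holds for every convex function satisfying Assumption 1(i) with $R=I$ [18, Theorem 2.1.5]. Adding the three gives
$$f(y^+)+\tfrac12\|\xi\|^2-f(x)\le\tfrac12\|y-x\|^2-\tfrac12\|y^+-x\|^2. \tag{6}$$

Let $\xi_k$ be the vector $\xi$ for $y=y_{k-1}$. Put $F_k=f(x_k)+\frac12\|\xi_k\|^2$ and $c_k(x)=\langle v_k,x_k-x\rangle$, so that
$$c_k(x)=\tfrac12\|x_k-x\|^2-\tfrac12\|x_{k-1}-x\|^2+\kappa_k. \tag{7}$$
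Applying (6) at a general $x$ and at $x=x_{k-1}$ yields versions of two standard inequalities (see [20]):
$$F_k-f(x)+c_k(x)-\beta_{k-1}c_{k-1}(x)\le\kappa_k+\beta_{k-1}^2\kappa_{k-1}, \tag{8}$$
$$F_k-f(x_{k-1})+\kappa_k\le\beta_{k-1}^2\kappa_{k-1}. \tag{9}$$

The classical proof for FISTA amounts to weighting (8) by $t_k$ and (9) by $t_{k-1}^2$. We split the first weight between two points $x,z\in\operatorname{dom}f$. For $k=1,\dots,n$, add $w_k$ times (8) at $x$, $w_k'$ times (8) at $z$, and $t_{k-1}^2$ times (9). Then apply (5) and (7).

For $k<n$, the coefficient of $\kappa_k$ on the left is
$$1-t_k+t_{k-1}^2-t_{k+1}^2\beta_k^2=0,$$
and for $k=n$ it is $(t_n-1)^2$. The values $f(x_k)$ telescope to $t_n^2f(x_n)$, and $t_n^2=\ell_n+\ell_n'$. With $P=(t_n-1)v_n$, the result is
$$\begin{aligned}
&\ell_n\big(f(x_n)-f(x)\big)+\tfrac12\|x_n-x\|^2+\Big[\ell'_n\big(f(x_n)-f(z)\big)+\langle P,x_n-z\rangle\Big]\\
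&\qquad+\tfrac12\|P\|^2+\tfrac12\sum_{k=1}^nt_k^2\|\xi_k\|^2\le\tfrac12\|x_0-x\|^2 .
\end{aligned}$$

For $n=1$ this is (2). For $n\ge2$, the inequality shows that the supremum of the bracket over $z$ is finite, and the choice $z=x_n$ shows that it is nonnegative. Denote it by $\ell_n'\varepsilon_n$. Then $\zeta_n=-P/\ell_n'$ is an $\varepsilon_n$-subgradient at $x_n$, and (2) follows. ∎

Taking $x=x_0$ in (2) gives the first inequality below. Taking $x=x_n$ gives $2Q_n\le d_n^2$, and hence the second:
$$d_n^2+2Q_n\le2\ell_n\Delta_n,\qquad2Q_n\le\ell_n\Delta_n. \tag{10}$$
By (2), (6) and (10), neither the step $z\mapsto z^+$ nor the passage from $x_0$ to $x_n$ increases $f$ or the distance to any minimizer.

### C. Proof of Property 2

The case $k=0$ follows from (10). For $k\ge1$, sum (9) from $k+1$ to $n$. Using $\frac12\|(t_k-1)v_k\|^2\le Q_k$, Property 6(i) and (10), we obtain
$$f(x_n)-f(x_k)\le\beta_k^2\kappa_k\le\frac{Q_k}{t_{k+1}^2}\le\frac{Q_k}{2\ell_k}\le\frac{\Delta_k}4 .$$

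For sharpness, fix a large $k$, and put $q=\lfloor\sqrt k\rfloor$ and $W=\beta_k^qs_k/q$. On the real line take
$$h(x)=-x,\qquad\Psi(x)=(W+1)\max\{x-\ell_k,0\},\qquad z=-1 .$$
Then $x_0=0$, $x_k=\Delta_k=\ell_k$ and $v_k=s_k$. By induction, for $1\le i\le q$,
$$v_{k+i}=\beta_{k+i-1}v_{k+i-1}-W\ge\beta_k^is_k-iW\ge(q-i)W\ge0 .$$
Since $\beta_k^q\to1$, it follows that
$$f(x_{k+q})-f(x_k)\ge\tfrac12W^2q(q-1)\sim\tfrac12s_k^2\sim\tfrac14\Delta_k .\qquad∎$$

### D. The Moreau gap

For $x\in\operatorname{dom}f$ and $\lambda>0$, the difference between $f$ and its Moreau envelope is
$$D_x(\lambda)=\sup_z\Big\{f(x)-f(z)-\frac{\|z-x\|^2}{2\lambda}\Big\}\in[0,\delta(x)] .$$

**Property 7.** *Let $x,x'\in\operatorname{dom}f$ and $\lambda,b>0$.*

*(i) If $\zeta$ is an $\varepsilon$-subgradient at $x$, then $D_x(\lambda)\le\varepsilon+\frac\lambda2\|\zeta\|^2$.*

*(ii) With $K=f(x)-f(x')-\|x-x'\|^2/(2b)$,*
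$$D_x(\lambda)\ge\frac\lambda{\lambda+b}\big(D_{x'}(\lambda)+K\big).$$

*(iii) $D_{x^+}(\lambda)\le D_x(\lambda)$.*

*Proof.* For (i), insert the affine minorant in the definition and maximize over $z$.

For (ii), put $\nu=\lambda/(\lambda+b)$. Using the point $x+\nu(z-x)$ and convexity,
$$D_x(\lambda)\ge\nu\Big(f(x)-f(z)-\frac{\|z-x\|^2}{2(\lambda+b)}\Big).$$
Now apply
$$\frac{\|z-x\|^2}{\lambda+b}\le\frac{\|z-x'\|^2}\lambda+\frac{\|x'-x\|^2}b$$
and take the supremum over $z$.

For (iii), apply (ii) with $x'=x^+$ and $b=1$. By (6) and (i), $K\ge\frac12\|\xi\|^2\ge D_{x^+}(\lambda)/\lambda$. ∎

We say that a run from $z$ to $x_n$ has *type* $(a,b,u)$, where $a,b>0$ and $u\ge0$, if
$$D_z(\lambda)\ge\frac{\lambda(\lambda+u+a)}{(\lambda+b)(\lambda+u)}\,D_{x_n}(\lambda)\qquad\text{for all }\lambda>0. \tag{11}$$
By Property 7(ii) and (iii), it is enough to find $c>0$ such that
$$\Delta_n-\frac{d_n^2}{2b}\ge ca\qquad\text{and}\qquad D_{x_n}(\lambda)\le c(\lambda+u)\ \text{ for all }\lambda>0. \tag{12}$$

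### E. The effect of the exit condition

**Property 8.** *Consider a run of length $n\ge3$ that satisfies $E_c^\theta$ at its last iteration, with $x_n\notin\Omega$. Put $\ell=\ell_n$ and $m=\lfloor n/2\rfloor+1$.*

*(i) Suppose that $\ell/\ell_m\ge(1+\theta)A_0$ with $A_0>1$. There is $\sigma_0\in(0,\frac12]$, depending only on $A_0$, such that the run has a type with*
$$b=(1-\sigma_0)a,\qquad\ell/4\le b\le2\ell,\qquad u=14a .$$

*(ii) Suppose that $\theta<7/15$. There are $n_0$, $M$ and $B>4/3$, depending only on $\theta$, such that for $n\ge n_0$ the run has a type with*
$$b=\tfrac43\ell,\qquad a\le M\ell,\qquad\sqrt{u+a}\ge\sqrt u+\sqrt{B\ell}.$$

*Proof.* Since $\xi_n\ne0$, (10) gives $\Delta_n>0$. Inequality (2) at $x=x_m$ reads
$$Q_n\le\ell(\Delta_n-\Delta_m)+\tfrac12d_m^2-\tfrac12\|x_n-x_m\|^2. \tag{13}$$

**First claim.** Let $\gamma$ be the smallest norm among $\zeta_m,\zeta_n,\xi_1,\dots,\xi_n$. By Property 6(i), $2Q_n\ge\ell^2\gamma^2$ and $2Q_m\ge\ell_m^2\gamma^2$. Introduce the normalized quantities
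$$\nu=\frac{\ell_m}\ell,\quad A=\frac{\Delta_m}{\nu\Delta_n},\quad p=\frac{d_n}{\sqrt{\ell\Delta_n}},\quad q=\frac{d_m}{\nu\sqrt{\ell\Delta_n}},\quad\hat\gamma=\gamma\sqrt{\frac\ell{\Delta_n}} .$$
We have $\nu\ge1/4$, and the exit condition gives $A\ge A_0$. From (10) at $n$ and at $m$,
$$p^2+\hat\gamma^2\le2,\qquad\hat\gamma\le1,\qquad q^2+\hat\gamma^2\le2A .$$

Put $\sigma=1-p\hat\gamma\in[0,1]$. We show that $\sigma$ is bounded away from zero. Inequality (13) and $\|x_n-x_m\|\ge|d_n-d_m|$ give
$$\nu(A-pq)\le1-\tfrac12p^2-\tfrac12\hat\gamma^2\le\sigma .$$
On the other hand,
$$pq\le\tfrac12\big(Ap^2+q^2/A\big)\le A+1-\tfrac12(A+1/A)\hat\gamma^2 .$$
With $\chi=\frac12(A_0+1/A_0)>1$, these two inequalities yield $\chi\hat\gamma^2\le1+4\sigma$. Moreover,
$$(1-\sigma)^2=p^2\hat\gamma^2\le1-(1-\hat\gamma^2)^2,$$
so $\hat\gamma^2\ge1-\sqrt{2\sigma}$. Therefore
$$\chi\big(1-\sqrt{2\sigma}\big)\le1+4\sigma .$$
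This forces $\sigma\ge\sigma_0$ for some $\sigma_0\in(0,\frac12]$ that depends only on $A_0$.

The vector of norm $\gamma$ is an $\varepsilon$-subgradient at some $x_i$ with $i\le n$. By Property 2, $\Delta_i\le\frac43\Delta_n$. Either $\varepsilon=0$, or (10) and Property 6(i) give
$$\varepsilon\le Q_i/\ell_i'\le\tfrac94\Delta_i\le3\Delta_n .$$
By (10), both $d_i^2$ and $d_n^2$ are at most $\frac83\ell\Delta_n$. The same vector is therefore an approximate subgradient at $x_n$, with error at most
$$\varepsilon+f(x_n)-f(x_i)+\gamma(d_i+d_n)\le\Big(3+\tfrac13+2\sqrt{8/3}\Big)\Delta_n\le7\Delta_n .$$

Choose
$$b=\max\Big\{\frac{d_n^2}{\Delta_n},\frac\ell4\Big\},\qquad a=\frac b{1-\sigma_0},\qquad c=\frac{\Delta_n}{2a},\qquad u=14a .$$
Then $b\le2\ell$ and $\Delta_n-d_n^2/(2b)\ge\Delta_n/2=ca$. Also
$$b\gamma^2=\Delta_n\max\{p^2\hat\gamma^2,\hat\gamma^2/4\}\le(1-\sigma_0)\Delta_n,$$
which means $\gamma^2/2\le c$. Since $cu=7\Delta_n$, Property 7(i) completes the verification of (12).

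**Second claim.** Summing (9) gives $\Delta_m\ge\sum_{k\le m}(1-\beta_k^2)\kappa_k$. By the Cauchy–Schwarz inequality,
$$d_m^2\le\Delta_m\sum_{k=1}^m\frac2{1-\beta_k^2}=\Big(\frac13+o(1)\Big)\ell\,\Delta_m . \tag{14}$$
Here we used $2/(1-\beta_k^2)\sim k/3$ and $m^2/6\sim\ell/3$. The term $o(1)$ depends only on $n$.

Take $b=\frac43\ell$ and $K=\Delta_n-d_n^2/(2b)$. Combine (13), (14), the exit condition and the inequality $d_n^2\le\frac85d_m^2+\frac83\|x_n-x_m\|^2$. This gives
$$K-\frac{2Q_n}\ell\ \ge\ 2\Delta_m-\Delta_n-\frac{8d_m^2}{5\ell}\ \ge\ \Big(\frac7{15}-\theta-o(1)\Big)\Delta_m .$$

Let $\eta=\frac12(\frac7{15}-\theta)$. For large $n$ the right-hand side is at least $\eta\Delta_m>0$, and $\Delta_m\ge\Delta_n/2\ge K/2$. Thus $K>0$ and $Q_n/\ell\le(2-\eta)K/4$. Since $\ell/\ell'_n\to1$ and $(2-\eta)/4<1/(2+\eta)$, there is $n_0$ such that for $n\ge n_0$,
$$\varepsilon_n+\frac\ell2\|\zeta_n\|^2\le\Big(\frac\ell{\ell'_n}\Big)^2\frac{Q_n}\ell\le\frac K{2+\eta}.$$

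Put $F=2+\eta/2$ and define $c$ by $\varepsilon_n+c\ell=K/F$. Then
$$c\ge\tfrac12\|\zeta_n\|^2,\qquad c\ell\ge K\Big(\frac1F-\frac1{2+\eta}\Big).$$
Hence (12) holds with $a=K/c$ and $u=\varepsilon_n/c$, and $a\le M\ell$ for a constant $M$ depending only on $\theta$.

Finally, let $B=F^2/(F+1)>4/3$. Since $a=F(u+\ell)$ and $F=B+B/F$,
$$a=Fu+\frac{B\ell}F+B\ell\ge2\sqrt{uB\ell}+B\ell .$$
Adding $u$ to both sides gives the last assertion. ∎

### F. Proof of Property 3

We may assume $\delta(r_J)>0$. In case (i), Property 8(i) applies to every run with $A_0=1.47/(1+\theta)>1$. In case (ii), Property 6(iii) lets us choose $k_\theta\ge3$ and $A_0>1$ so that it again applies to every run. All constants below depend only on $\theta$.

**Reduction to one group of runs.** Let $x^*$ be the minimizer closest to $r_0^+$, and let $d=\|r_0^+-x^*\|$. For $i\ge0$ put
$$\bar\delta=4^i\delta(r_J),\qquad S=d/\sqrt{\bar\delta}.$$
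The runs whose output satisfies $\bar\delta\le\delta(r_j)<4\bar\delta$ are consecutive, and we call them a group. It suffices to show that the total length of a group is $O(S)$. Summing over $i$ then gives $n_1+\dots+n_J=O\big(d/\sqrt{\delta(r_J)}\big)$, which is the claim.

Summing (2) at $x=x^*$ over the group gives
$$\sum_j\ell_{n_j}\le S^2/2. \tag{15}$$
In particular, the first run of the group has length at most $2S$, and we discard it.

Property 7(ii) with $x'=x^*$ and $b=S^2$ shows that every output in the group satisfies
$$\frac{\lambda\bar\delta}{2(\lambda+S^2)}\le D_{r_j}(\lambda)\le4\bar\delta .$$
Let $\phi_j(\lambda)$ be the logarithm of the fraction in (11) for run $j$. Telescoping (11) over any consecutive set of the remaining runs gives
$$\sum_j\phi_j(\lambda)\le\ln\big(8+8S^2/\lambda\big)\qquad\text{for all }\lambda>0. \tag{16}$$

**First case.** Use the type from Property 8(i) when $n_j<n_0$, and the type from Property 8(ii) otherwise. In both cases $a_j\le M'\ell_{n_j}$, where $M'=\max\{M,4\}$. Choose $\lambda_0$ such that
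$$\sqrt{\frac{\lambda_0}{\lambda_0+60\ell_{n_0}}}\ge1-\frac{\sigma_0}2,$$
and write $\psi(x)=\sqrt{\lambda_0+x}$. The identity
$$\int_0^\infty\ln\frac{s^2+x}{s^2+y}\,ds=\pi(\sqrt x-\sqrt y)$$
gives
$$\int_0^\infty\phi_j(\lambda_0+s^2)\,ds=\pi G_j,\qquad G_j=\psi(u_j+a_j)-\psi(u_j)-\psi(b_j)+\psi(0).$$

We show that $G_j\ge c_0n_j$ for a constant $c_0>0$, dropping the index $j$. If $n<n_0$, then $u+a=15a\le60\ell_{n_0}$ and $a\ge\ell_n/4\ge n/4$. By concavity of $\psi$,
$$G\ge\frac a{2\psi(u+a)}-\frac b{2\psi(0)}\ge\frac{\sigma_0a}{4\sqrt{\lambda_0}}\ge\frac{\sigma_0n}{16\sqrt{\lambda_0}} .$$

If $n\ge n_0$, we use that $s\mapsto\psi(s^2)$ is convex and increasing for $s\ge0$. Together with $\sqrt{u+a}\ge\sqrt u+\sqrt{B\ell_n}$, this gives
$$\psi(u+a)-\psi(u)\ge\psi(B\ell_n)-\psi(0).$$
Since $\ell_n\ge1$,
$$G\ge\psi(B\ell_n)-\psi(\tfrac43\ell_n)\ge\frac{(B-\frac43)\sqrt{\ell_n}}{2\sqrt{\lambda_0+B}},$$
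and $\sqrt{\ell_n}\ge n/\sqrt8$.

Now put $\lambda=\lambda_0+s^2$ in (16) and integrate over $0<s<S$. The right-hand side contributes at most $(\ln8+\pi)S$. Because $\phi_j(\lambda)\le a_j/\lambda$, the omitted integral over $s>S$ is at most $a_j/S$. Using (15), we conclude that
$$\pi c_0\sum_jn_j\le(\ln8+\pi)S+\frac1S\sum_ja_j\le\Big(\ln8+\pi+\frac{M'}2\Big)S .$$

**Second case.** Use the type from Property 8(i), for which $u\le56\ell$ and $a-b\ge\sigma_0b$. Let $H=112/\sigma_0$. For $H\ell\le\lambda\le4H\ell$, the fraction in (11) equals
$$1+\frac{\lambda(a-b)-bu}{(\lambda+b)(\lambda+u)}\ \ge\ 1+\frac{\sigma_0b}{8\lambda}\ \ge\ 1+\frac{\sigma_0}{128H}.$$

Since the lengths do not decrease, the runs with $4^q\le\ell_{n_j}<4^{q+1}$ are consecutive. By (16) with $\lambda=4^{q+1}H$, their number is $O(\ln(8+8S^2/4^q))$. Each has length at most $2^q\sqrt{32}$, and (15) restricts $q$ to $2^q\le S$. The total length is therefore at most a constant times
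$$\sum_{q:\ 2^q\le S}2^q\ln\big(8+8S^2/4^q\big)=O(S).\qquad∎$$

### G. Proof of Property 4

**First claim.** Write $N=N_1+k$, where $N_1$ counts the completed runs and $k\ge1$ the iterations of the current one. By (2) and $\ell_k\ge k^2/8$,
$$\delta(x_k)\le4\operatorname{dist}(x_0,\Omega)^2/k^2. \tag{17}$$
If $k\ge N/2$, this proves the claim. Otherwise, apply Property 3(i) to the completed runs and use $f(x_k)\le f(x_0)$.

**Second claim.** As in [1], the exit condition holds whenever $\delta(x_m)\le\delta(x_0)/(1+e)$. By (17) and $m\ge k/2$, every run with $\delta(x_0)>0$ has length
$$n\le3+8\operatorname{dist}(x_0,\Omega)/\sqrt{\delta(x_0)} . \tag{18}$$
A run with $\delta(x_0)=0$ has length $3$.

Consider the consecutive runs whose initial point satisfies $\delta_i/4<\delta(x_0)\le\delta_i$. Any of them that is followed by another has an output with error larger than $\delta_i/4$. By Property 3(i), these runs have total length $O(\varrho(\delta_i)/\sqrt{\delta_i})$. By (18), the last run has length at most $3+16\varrho(\delta_i)/\sqrt{\delta_i}$.

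Summing over all $i$ with $\delta_i>\epsilon$ accounts for every run with $\delta(x_0)>\epsilon$. All iterates of later runs have error at most $\epsilon$.

**Third claim.** Inequality (6) with $x=y=r_j$ gives $\frac12\|g(r_j)\|^2\le\delta(r_j)$. Apply the second claim with accuracy $\epsilon^2/2$ and $\varrho(\delta)\le\sqrt{2\delta/\mu}$. Then add one more run, whose length is at most $3+8\sqrt{2/\mu}$ by (18). ∎

### H. Proof of Property 5

**First claim.** While the iterates are positive, $\Delta_k=\ell_k$. Let $k=\max\{1,k_{min}\}$. If $k\le2$, then $m=k$ and (1) holds trivially. If $k\ge3$ and $\theta\ge3$, it holds because $\ell_k\le4\ell_m$.

Each run therefore has length $k$ and lowers $f$ by $1+\ell_k$. At least $L/(2+2\ell_k)-1$ such runs end before the error is halved.

**Second claim.** The two coordinates evolve independently once the restart times are given. Up to iteration $k<n_\alpha$ of a run, the first coordinate falls by at most $1+\ell_k\le k(k+1)\le kn_\alpha$. This gives the bound $L-n_\alpha N$.

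Put $\omega=\sqrt{1-\alpha}$. The second coordinate satisfies $x_k^{(2)}=\omega^kq_k(\omega)\,x_0^{(2)}$, where
$$q_0=1,\qquad q_1=\omega,\qquad q_{k+1}=(1+\beta_k)\,\omega\,q_k-\beta_kq_{k-1}.$$
Let $W_k=q_{k+1}'q_k-q_{k+1}q_k'$, where primes denote derivatives in $\omega$. The Christoffel–Darboux computation gives
$$W_1=\omega^2,\qquad W_k=(1+\beta_k)q_k^2+\beta_kW_{k-1}.$$
Hence $W_k\ge\omega^2\beta_2\cdots\beta_k=e^{-o(k)}$.

The real points within distance $n^{-3}$ of a root of $q_nq_{n-1}$ form a set of measure at most $4n^{-2}$. By the Borel–Cantelli lemma, almost every $\omega$ lies in only finitely many of these sets and is not a root of any $q_n$. Fix such an $\omega$.

For large $n$, both $|q_n'/q_n|$ and $|q_{n-1}'/q_{n-1}|$ are at most $n^4$, so $W_{n-1}\le2n^4|q_nq_{n-1}|$. Property 2, applied to the scalar quadratic, gives $\omega^{n-1}|q_{n-1}|\le1$. There is thus $n_\alpha\ge2$ such that
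$$\omega^n|q_n|\ge\frac{\omega^{2n-1}W_{n-1}}{2n^4}\ge\omega^{3n}\qquad\text{for all }n\ge n_\alpha .$$

Including the step $z\mapsto z^+$, the first $n\ge n_\alpha$ iterations of a run multiply $(x^{(2)})^2$ by at least
$$\omega^{6n+4}\ge(1-\alpha)^{4n}\ge e^{-8\alpha n}.$$
For $n<n_\alpha$ the factor is bounded below by a positive constant. If only finitely many runs are that short, the error after $N$ iterations is at least $c\,e^{-8\alpha N}$. ∎
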